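# Resolution of Simpson's paradox by typical common causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simpson's paradox leaves a choice between the association found in aggregated data and the opposite, fine-grained association found after conditioning on a lurking variable $B$. Hovhannisyan and Allahverdyan proved that a hidden binary common cause always selects the fine-grained option, and noted that three hidden states already destroy this conclusion. We show that it returns once the causes are counted. Fix any $2\times2\times2$ table exhibiting the paradox, any number $k$ of hidden states, and any admissible dependence of $B$ on these states. The causes reproducing the table form a polytope. We prove that the mean log odds ratio given the cause has the fine-grained sign on all of this polytope, except for a fraction of its volume that is exponentially small in $k$. The bound involves only $k$ and the smaller of the two fine-grained odds ratios. For every $k$, the centroid of the polytope has an average treatment effect of the fine-grained sign. No monotonicity is assumed. For Gaussian variables, the fine-grained option is the more probable one for every dimension of the cause and every number of lurking variables.

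**Impact Statement.** Hidden causes such as a genotype or a state of health are rarely binary, and their action is rarely known to be monotone. Earlier guarantees for trusting stratified data rely on restrictions of this kind. We replace them by a guarantee about typical causes, with an explicit error bound computed from the observed table. It also measures how much prior information is needed to defend the aggregated conclusion.

## I. Introduction

An association can have one sign in a population and the opposite sign in each of its parts [1, 2]. The observed probabilities do not say which sign should guide a decision, so every resolution of this paradox adds an assumption, such as exchangeability [3] or a causal graph [4].

Hovhannisyan and Allahverdyan [5] added the common cause principle [6]. In their set-up, an unobserved variable $C$ screens the outcome and the treatment from the lurking variable $B$, and the relevant association is the one given $C$. They proved that every binary $C$ agrees with the fine-grained option, as does every scalar Gaussian cause. For larger causes they found that all options occur, and concluded that prior information is needed.

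Thus the main question of [5] remains open: does the common cause principle favour either option when the cause is not minimal? Counterexamples cannot answer it, because they do not show how exceptional they are. Ref. [5] measures the frequency of the paradox with a Dirichlet density. We apply the same tool to the hidden cause, while keeping the observed table fixed.

The answer is that large causes side with the smallest one. Under the uniform density, the fraction of $k$-state causes whose mean log odds ratio contradicts the fine-grained option decays exponentially in $k$ (Theorem 1). The average cause supports this option for every $k$ (Theorem 2). Both statements hold however $B$ depends on $C$.

Averaging over many states explains only part of this. The value around which a random cause concentrates depends on the unknown relation between $B$ and $C$. Our main inequality shows that this value is never below the smaller fine-grained log odds ratio. The paradox itself supplies the ordering that the proof needs.

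Section II fixes the notation and reviews earlier results. Section III contains the discrete theorems, including an extension to non-binary $B$. Section IV treats two examples, Section V treats Gaussian variables, and Section VI lists open problems. Four technical arguments are placed in the Appendix.

## II. Formulation of the problem and previous works

### A. The paradox and the ordering it implies

Let $A_1=\{a_1,\bar a_1\}$ be the outcome, $A_2=\{a_2,\bar a_2\}$ the treatment, and $B=\{b,\bar b\}$ the lurking variable. All eight probabilities are positive and known exactly. We number the values of $A=(A_1,A_2)$ by $j$ and give them signs $\sigma_j$:

$$1=(a_1,\bar a_2),\quad 2=(a_1,a_2),\quad 3=(\bar a_1,\bar a_2),\quad 4=(\bar a_1,a_2),\qquad \sigma=(-1,1,1,-1).$$

The log odds ratio given an event $e$ is

$$\theta_e=\sum_j\sigma_j\ln p(j,e).$$

It has the sign of $p(a_1|a_2,e)-p(a_1|\bar a_2,e)$. Writing $\theta_0$ for the unconditional log odds ratio, the paradox reads

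$$\theta_0<0<\theta_{\min}\equiv\min(\theta_b,\theta_{\bar b}).\tag{1}$$

The opposite version is obtained by exchanging $a_1$ and $\bar a_1$.

Put $\beta_j=p(b|j)$ and, for any function $\phi$, put $J[\phi]=\sum_j\sigma_j\phi(\beta_j)$. Then $\theta_b=\theta_0+J[\ln\beta]$ and $\theta_{\bar b}=\theta_0+J[\ln(1-\beta)]$.

**Lemma 1:** Under (1), $\beta_2$ and $\beta_3$ lie strictly between $\beta_1$ and $\beta_4$. For every $w\in[0,1]$ outside the closed interval between $\beta_1$ and $\beta_4$,

$$\theta_0+J[\,\ln|\beta-w|\,]\ge\theta_{\min}.\tag{2}$$

To see this, consider the polynomial

$$(w-\beta_2)(w-\beta_3)-e^{\theta_{\min}-\theta_0}(w-\beta_1)(w-\beta_4).$$

It is strictly concave by (1), and it is nonnegative at $w=0$ and $w=1$. Hence it is positive on $(0,1)$. Setting $w=\beta_2$ and $w=\beta_3$ gives the first claim. Dividing by $(w-\beta_1)(w-\beta_4)>0$ gives (2). ∎

After exchanging $b$ and $\bar b$ if necessary, we assume from now on that

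$$\beta_1<\beta_2,\beta_3<\beta_4.\tag{3}$$

### B. Common causes compatible with the data

A common cause is a variable $C$ with $k\ge2$ states such that $p(A,B|C)=p(A|C)p(B|C)$. We call the numbers $w_c=p(b|c)$ its *channel*, and denote the smallest and largest of them by $w_-$ and $w_+$.

Given the channel, a cause is specified by the four distributions $q_{jc}=p(c|j)$. It reproduces the data exactly when $q_j\in\Pi(\beta_j)$ for every $j$, where

$$\Pi(\beta)=\Big\{q\ge0:\ \sum_cq_c=1,\ \sum_cq_cw_c=\beta\Big\}.$$

Strictly positive solutions exist exactly when $w_-<\beta_1$ and $\beta_4<w_+$. Such channels are called *admissible*. The compatible causes then form the polytope $\Pi(\beta_1)\times\dots\times\Pi(\beta_4)$ of dimension $4(k-2)$, and

$$\theta_c=\theta_0+\sum_j\sigma_j\ln q_{jc}.\tag{4}$$

For $k=2$ we have $q_{jc}=|\beta_j-w_{\bar c}|/(w_+-w_-)$, so (2) gives $\theta_c\ge\theta_{\min}$. This recovers the binary theorem of [5].

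For $k=3$, the failure reported numerically in [5] occurs for every table satisfying (1). Let $x_j=p(j,b)$ and $y_j=p(j,\bar b)$. Choose $\lambda\in(0,x_2)$ and $\lambda'\in(0,y_2)$ with $(x_2-\lambda)x_3<x_1x_4$ and $(y_2-\lambda')y_3<y_1y_4$. Let $v=(\eta,1,\eta^3,\eta)$, and define

$$p(A,c_1)=x-\lambda v,\quad p(A,c_2)=y-\lambda'v,\quad p(A,c_3)=(\lambda+\lambda')v,\qquad w=\Big(1,0,\frac{\lambda}{\lambda+\lambda'}\Big).\tag{5}$$

For small $\eta>0$ this cause reproduces the data and has $\theta_c<0$ in all three states. Beyond $k=2$, therefore, no theorem can cover all causes.

### C. Earlier results

In epidemiology, $B$ is called a nondifferential proxy of the confounder $C$. Greenland argued that adjusting for such a proxy reduces bias [7]. This can fail for a confounder with several levels [8]. It was proved under monotonicity for binary and ordinal confounders [9, 10]. Zhang and Lee [11] allow an arbitrary ordered confounder, provided that the outcome, the treatment and the proxy all depend on it monotonically. Identification of the effect is possible with a second proxy, if the proxies have at least as many levels as $C$ [12]. We assume no monotonicity and no second proxy.

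Refs. [13, 14] select a single cause by an entropic criterion, whereas we consider all causes together. Random tables were used in [15, 5] to find how often the paradox occurs. Knaeble and Chan simulated random completions of a given table by one binary covariate [16]. Conditioning a prior on exactly known observable probabilities is standard for partially identified models [17]; Ref. [18] studies priors for Gaussian confounders. We know of no earlier theorem giving the typical sign of the association for a cause of unrestricted size.

## III. Typical common causes and Simpson's paradox

### A. Counting causes with the Dirichlet density

Let $p(A,C)$ have a Dirichlet density with parameter $\alpha_c>0$ in each of the four cells $(j,c)$. Then $p(A),q_1,\dots,q_4$ are independent. Given the observed table and the channel, the $q_j$ remain independent, with densities

$$\propto\prod_cq_{jc}^{\alpha_c-1}\quad\text{on }\Pi(\beta_j).\tag{6}$$

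Below, $\Pr$ and $\mathbb E$ refer to (6). In the *uniform case* $\alpha_c=1$, probability is the fraction of volume.

A random cause with many states generally has both signs among its $\theta_c$. This happens even if $B$ is a function of $C$. We therefore study the mean

$$\Theta=\sum_c\pi_c\theta_c,\qquad \pi_c=\frac{\alpha_c}{s},\qquad s=\sum_c\alpha_c.$$

Here $\pi_c$ is the prior expectation of $p(c)$. In the uniform case, $\Theta$ is, up to a conventional factor, the $A_1A_2$ interaction in the log-linear model of $(A_1,A_2,C)$. A cause supporting the aggregated option in the sense of [5] has $\Theta<0$.

### B. Almost every large cause selects the fine-grained option

**Theorem 1:** Assume (1), and fix any $k\ge2$ and any admissible channel.

*(i)* In the uniform case, for every $\varepsilon>0$,

$$\Pr[\Theta\le\theta_{\min}-\varepsilon]\le3\exp\Big(-k\min\Big\{\frac{\varepsilon^2}{6},\frac{\varepsilon}{8}\Big\}\Big).\tag{7}$$

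*(ii)* In general, suppose that $\sum_{w_c=w_-}\alpha_c$ and $\sum_{w_c=w_+}\alpha_c$ are both at least some $\alpha_*>1/2$. Then for $0<t<1-1/(2\alpha_*)$,

$$\Pr[\Theta\le\theta_{\min}-\varepsilon]\le R^2(1-t^2)^{-2k}e^{-ts\varepsilon},\qquad R=\frac{\Gamma(\alpha_*)\,\Gamma((1-t)\alpha_*-\frac12)}{\Gamma(\alpha_*-\frac12)\,\Gamma((1-t)\alpha_*)}.\tag{8}$$

Taking $\varepsilon=\theta_{\min}$ bounds the probability of the aggregated sign. Smaller $\varepsilon$ shows that a typical large cause has an association nearly as strong as $\theta_{\min}$, or stronger.

The proof first bounds $\Theta$ at a suitable centre of the polytope, and then controls the fluctuations around this centre. Define

$$L(\beta)=\max_{q\in\Pi(\beta)}\sum_c\pi_c\ln q_c,\qquad \Theta^*=\theta_0+J[L].$$

The maximizer $q^*$ is the weighted analytic centre of $\Pi(\beta)$ [19], and $L$ is a weighted empirical log-likelihood for a mean [20].

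**Lemma 2:** $\Theta^*\ge\theta_{\min}$.

We use the logarithmic variables of geometric programming [19]. Let

$$\Lambda(x,y)=\max\Big\{\sum_c\pi_c\ln q_c:\ q>0,\ \sum_cq_c(w_c-w_-)\le e^x,\ \sum_cq_c(w_+-w_c)\le e^y\Big\}.$$

A state with $w_c=w_+$ enters only the first constraint, and a state with $w_c=w_-$ enters only the second. Both constraints are therefore equalities at the maximum, which gives

$$L(\beta)=\Lambda\big(\ln(\beta-w_-),\ \ln(w_+-\beta)\big).$$

The function $\Lambda$ is nondecreasing in each argument, and $\Lambda(x+h,y+h)=\Lambda(x,y)+h$. It is also concave. Indeed, if $q$ and $q'$ are feasible for $(x,y)$ and $(x',y')$, Hölder's inequality shows that $q_c^{1-\tau}q_c'^{\,\tau}$ is feasible for $(1-\tau)(x,y)+\tau(x',y')$. Thus

$$\Lambda(x,y)=y+\phi(x-y),$$

where $\phi$ is concave and has all its slopes in $[0,1]$.

The numbers $v_j=\ln[(\beta_j-w_-)/(w_+-\beta_j)]$ are ordered as in (3). Let $v'\le v''$ be $v_2,v_3$ in increasing order, and let $\vartheta\in[0,1]$ be the right derivative of $\phi$ at $v'$. By concavity,

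$$\phi(v')-\phi(v_1)\ge\vartheta\,(v'-v_1),\qquad \phi(v_4)-\phi(v'')\le\vartheta\,(v_4-v'').\tag{9}$$

Hence $\sum_j\sigma_j\phi(v_j)\ge\vartheta\sum_j\sigma_jv_j$, that is,

$$J[L]\ge\vartheta\,J[\ln(\beta-w_-)]+(1-\vartheta)\,J[\ln(w_+-\beta)].$$

By (2), the right side is at least $\theta_{\min}-\theta_0$. ∎

We turn to the fluctuations. The Lagrange condition for $q^*$ is $\pi_c/q_c^*=1+\lambda(w_c-\beta)$ for some $\lambda$; the constant $1$ is found by multiplying by $q_c^*$ and summing. Put

$$z_c=\frac{\pi_cq_c}{q_c^*},\qquad u_c=\frac{w_c-\beta}{1+\lambda(w_c-\beta)}.$$

This rescaling maps $\Pi(\beta)$ onto $\{z\ge0:\sum z_c=1,\ \sum u_cz_c=0\}$ and preserves the form of (6). The number $u_c$ increases with $w_c$, and $\sum_c\alpha_cu_c=s\sum_cq_c^*(w_c-\beta)=0$. Every section of the simplex has thus become a section through its weighted centre. For such sections Appendix A proves the following estimate, in which $\delta$ is the Dirac function.

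**Lemma 3:** Let $u\ne0$ satisfy $\sum_c\alpha_cu_c=0$. Suppose the indices maximizing $u_c$ carry total weight at least $\alpha_*>1/2$, and so do those minimizing it. For $\gamma>1/(2\alpha_*)$,

$$I(\gamma)\equiv\int_{z\ge0}\delta\Big(\sum_cz_c-1\Big)\delta\Big(\sum_cu_cz_c\Big)\prod_cz_c^{\gamma\alpha_c-1}\,dz=\frac{\prod_c\Gamma(\gamma\alpha_c)}{\Gamma(\gamma s-1)}\,f(\gamma),\tag{10}$$

where $f$ is finite, positive and decreasing. Moreover, $f(1-t)\le Rf(1)$, with $t$ and $R$ as in (8).

Apply the rescaling to each $q_j$. Since $\sum_j\sigma_j=0$, Eq. (4) gives

$$s(\Theta-\Theta^*)=\sum_j\sigma_j\sum_c\alpha_c\ln z_{jc}.$$

In $\mathbb E\,e^{-ts(\Theta-\Theta^*)}$, the rows $j=2,3$ contribute factors $I(1-t)/I(1)$, and the rows $j=1,4$ contribute factors $I(1+t)/I(1)$. Each row has its own $u$, but Lemma 3 removes this dependence:

$$\mathbb E\,e^{-ts(\Theta-\Theta^*)}\le R^2\left[\frac{\Gamma(s-1)^2}{\Gamma(s-1+ts)\Gamma(s-1-ts)}\prod_c\frac{\Gamma(\alpha_c+t\alpha_c)\Gamma(\alpha_c-t\alpha_c)}{\Gamma(\alpha_c)^2}\right]^2.\tag{11}$$

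All arguments are positive, because $(1-t)s\ge2(1-t)\alpha_*>1$.

Let $g(v)=-\ln(1-v^2)$ and $\kappa=\int_1^\infty g(t/x)\,dx$. Euler's product for $\Gamma$ yields

$$\ln\frac{\Gamma(x+y)\Gamma(x-y)}{\Gamma(x)^2}=\sum_{n\ge0}g\Big(\frac{y}{x+n}\Big),\qquad0<y<x.$$

Comparing this sum with an integral, the first fraction in (11) is at most $e^{-s\kappa}$. Lemma 2 and Markov's inequality now give

$$\Pr[\Theta\le\theta_{\min}-\varepsilon]\le R^2\exp\Big(2\sum_cM_c-ts\varepsilon\Big),\qquad M_c=\sum_{n\ge0}g\Big(\frac{t\alpha_c}{\alpha_c+n}\Big)-\alpha_c\kappa.\tag{12}$$

The terms with $n\ge1$ sum to at most $\alpha_c\kappa$. Hence $M_c\le g(t)$, which proves (8).

In the uniform case take $\alpha_*=1$ and $t\le1/4$. Since $R$ increases with $t$,

$$R^2\le\frac{\Gamma(1/4)^2}{\pi\,\Gamma(3/4)^2}<3.$$

Expanding $g$, with $\zeta$ denoting Riemann's function,

$$M_c=M(t)=\sum_{l\ge1}\frac{t^{2l}}{l}\Big(\zeta(2l)-\frac1{2l-1}\Big)\le0.645\,t^2+\frac{t^4}{2(1-t^2)}\le\frac34t^2.$$

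Choosing $t=\min(\varepsilon/3,1/4)$ in (12) proves (7). ∎

We add three remarks.

First, the channel need not be known. The bound (7) survives averaging over any distribution of admissible channels.

Second, the exponent is nearly optimal for small $\varepsilon$. Let $\theta_b=\theta_{\bar b}$, let half of the $w_c$ equal $0$, and let the others equal $1$. Then $\Theta^*=\theta_{\min}$, and each row splits into two independent uniform Dirichlet vectors. Their moments give $k^{-1}\ln\mathbb E\,e^{-tk(\Theta-\Theta^*)}\to2M(t)$ for $|t|<1$. By the Gärtner–Ellis theorem [21], the exact rate is $\varepsilon^2/[8(\zeta(2)-1)]+O(\varepsilon^4)$. The constant $6$ in (7) therefore cannot be lowered to $5.15$.

Third, (7) quantifies the need for prior information noted in [5]. Suppose a distribution on the polytope gives the event $\Theta\le0$ probability at least $1/2$. By the data-processing inequality, its relative entropy from the uniform distribution is at least $\frac k2\min\{\theta_{\min}^2/6,\theta_{\min}/8\}-2$.

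### C. The average cause selects the fine-grained option at every size

The bound (7) is uninformative for small $k$, and $\Theta$ uses weights fixed in advance. The next result is exact for all $k$ and uses population weights.

Let $\bar p(j,c)=\mathbb E\,p(j,c)$. This is again a compatible cause. In the uniform case it is the centroid of the polytope, and in general it is the predictive distribution for a new individual. Put

$$\Delta_c=\bar p(a_1|a_2,c)-\bar p(a_1|\bar a_2,c).$$

**Theorem 2:** Assume (1) and $\alpha_c\ge1$ for all $c$. For every $k\ge2$ and every admissible channel,

$$\sum_c\bar p(c|a_2)\Delta_c>0,\qquad\sum_c\bar p(c|\bar a_2)\Delta_c>0,\qquad\sum_c\bar p(c)\Delta_c>0.\tag{13}$$

When adjustment for $C$ removes confounding, these are the average effects under $\bar p$ on the treated, on the untreated, and on the whole population.

The reason for (13) is that averaging creates a monotonicity which individual causes lack. Let $m_c(\beta)$ be the mean of $q_c$ under the density (6) on $\Pi(\beta)$. Appendix B proves:

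**Lemma 4:** If all $\alpha_c\ge1$ and $w_c\ge w_{c'}$, then $m_c(\beta)/m_{c'}(\beta)$ is nondecreasing on $(w_-,w_+)$.

The remaining step resembles the arguments of [9, 11]. Their theorems do not apply directly, because $\bar p(a_2|c)$ need not be monotone in $w_c$.

Write $x_{jc}=\bar p(j,c)=p(j)m_c(\beta_j)$. By Lemma 4 and (3), both

$$r_c=\frac{x_{2c}}{x_{2c}+x_{4c}}\qquad\text{and}\qquad r'_c=\frac{x_{1c}}{x_{1c}+x_{3c}}$$

are nonincreasing functions of $w_c$. Since $\Delta_c=r_c-r'_c$, the first two sums in (13) are positive multiples of

$$\sum_c[x_{2c}(1-r'_c)-x_{4c}r'_c]\qquad\text{and}\qquad\sum_c[x_{3c}r_c-x_{1c}(1-r_c)].\tag{14}$$

Insert $1=w_c+(1-w_c)$ into each sum, and consider the part containing $w_c$. Let $\langle\cdot\rangle_j$ be the average over $c$ with weights $w_cx_{jc}/p(j,b)$. By Lemma 4, these four distributions increase with $\beta_j$ in likelihood ratio. The average of a nonincreasing function of $w_c$ is therefore nonincreasing in $\beta_j$.

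With $H=\sum_cw_cx_{1c}x_{3c}/(x_{1c}+x_{3c})>0$, we obtain

$$\langle1-r'\rangle_2\ge\langle1-r'\rangle_1=\frac H{p(1,b)},\qquad\langle r'\rangle_4\le\langle r'\rangle_3=\frac H{p(3,b)}.$$

This part of the first sum in (14) is thus at least

$$H\Big[\frac{p(2,b)}{p(1,b)}-\frac{p(4,b)}{p(3,b)}\Big],$$

which is positive because $\theta_b>0$.

For the second sum use $\langle r\rangle_3\ge\langle r\rangle_4$ and $\langle1-r\rangle_1\le\langle1-r\rangle_2$. These give the lower bound

$$H'\Big[\frac{p(3,b)}{p(4,b)}-\frac{p(1,b)}{p(2,b)}\Big]>0,\qquad H'=\sum_c\frac{w_cx_{2c}x_{4c}}{x_{2c}+x_{4c}}.$$

The parts containing $1-w_c$ are positive in the same way, because $\theta_{\bar b}>0$. The third sum in (13) is a convex combination of the first two. ∎

### D. More than two strata

When $B$ has $m\ge3$ values, Theorem 1 needs additional conditions. In example (5), split $b$ into $b'$ and $b''$ with $p(b'|c)=w_c/2+\eta'\,\mathbf 1[c=c_1]$. For small $\eta'>0$ the paradox persists, and the channel matrix is invertible. Now replace each state by $n$ copies. The data fix the total table of each group of copies, so in the uniform case $\Theta$ concentrates, as $n\to\infty$, on the mean of three negative numbers.

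Two conditions restore the result. The first is that every value $b$ has a *pure state* $c$, meaning $p(b|c)=1$. The second is that the strata differ through a single score $\tau_b$, as in Goodman's association model [22]:

$$\ln p(j,b)=\xi_j+\eta_b+\lambda_j\tau_b.\tag{15}$$

Condition (15) can be checked on the data, and it is automatic for $m=2$.

**Theorem 3:** Let $B$ have $m$ values, each with a pure state. Assume (15) and $\theta_0<0<\theta_{\min}\equiv\min_b\theta_b$. Under the uniform distribution on the compatible causes,

$$\Pr[\Theta\le\theta_{\min}-\varepsilon]\le K_1e^{-K_2k},$$

where $K_1,K_2>0$ depend only on $\varepsilon>0$ and $m$.

For $x\in\mathbb R^m$, let $\Lambda(x)$ be the maximum of $k^{-1}\sum_c\ln q_c$ under the constraints $\sum_cq_cp(b|c)\le e^{x_b}$. The pure states make all constraints equalities at the maximum. As in Lemma 2, $\Lambda$ is concave and nondecreasing, and adding $h$ to all arguments adds $h$ to its value. The value of $\Theta$ at the analytic centre and the observed log odds ratios are

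$$\Theta^*=\xi+\sum_j\sigma_j\phi(\lambda_j),\qquad\theta_0=\xi+\sum_j\sigma_j\Psi(\lambda_j),\qquad\theta_b=\xi+\tau_b\sum_j\sigma_j\lambda_j.$$

Here $\xi=\sum_j\sigma_j\xi_j$, the function $\phi(\lambda)=\Lambda(\eta+\lambda\tau)$ is concave, and $\Psi(\lambda)=\ln\sum_be^{\eta_b+\lambda\tau_b}$ is convex. Both have slopes in $T=[\min\tau,\max\tau]$. Every $\vartheta\in T$ satisfies $\xi+\vartheta\sum_j\sigma_j\lambda_j\ge\theta_{\min}$.

Relabel within the pairs so that $\lambda_1\le\lambda_4$ and $\lambda_2\le\lambda_3$. If $(\lambda_2-\lambda_1)(\lambda_3-\lambda_4)\ge0$, the mean value theorem gives $\sum_j\sigma_j\Psi(\lambda_j)=\vartheta\sum_j\sigma_j\lambda_j$ for some $\vartheta\in T$. If $\lambda_2<\lambda_1\le\lambda_4<\lambda_3$, convexity gives the same relation with $\ge$. Both cases contradict $\theta_0<\theta_{\min}$.

Hence $\lambda_1<\lambda_2\le\lambda_3<\lambda_4$, and the argument (9) yields $\Theta^*\ge\theta_{\min}$. Appendix C shows that $\Theta$ concentrates around $\Theta^*$ at the stated rate. ∎

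The function $\Lambda$ is $1$-Lipschitz in the maximum norm, and Appendix C does not use (15). If the data lie within factors $e^{\pm h}$ of a table satisfying the hypotheses, the conclusion therefore holds with $\theta_{\min}-4h$.

## IV. Examples: smoking and COVID-19

We revisit the two data sets analysed in [5]. As there, frequencies are treated as exact probabilities.

In the first, $a_1$ is death within twenty years, $a_2$ is smoking, and $B$ is the age group. The figures in [5] give

$$\theta_0=-0.151,\qquad\theta_b=0.484,\qquad\theta_{\bar b}=0.139.$$

The proposed cause is genetic, and [5] had to take it binary. Suppose instead that it consists of twelve binary factors, so $k=4096$. Whatever their relation to age, (7) shows that the causes for which smoking appears protective on average ($\Theta\le0$) occupy less than $6\times10^{-6}$ of the volume.

In the second, $a_1$ is death from COVID-19, $A_2$ compares China with Italy, and $B$ is again the age group. Here $\theta_{\min}=0.036$, and (7) falls below $5\%$ only near $k=2\times10^4$. Theorem 2 has no such restriction. For any number of states of the cause, the predictive distribution assigns the higher adjusted death rate to China.

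## V. Typical common causes for Gaussian variables

### A. Formulation

Let $\boldsymbol a=(a_1,a_2)$ be two-dimensional, let the lurking variable $\boldsymbol b$ have $m\ge1$ components, and let the cause $\boldsymbol x$ be a standard Gaussian vector of dimension $d\ge2$. Given $\boldsymbol x$, the vectors $\boldsymbol a$ and $\boldsymbol b$ are independent and Gaussian, with means $F\boldsymbol x$, $K\boldsymbol x$ and covariances $V$, $U$. We observe

$$\Sigma_A=FF^{\rm T}+V,\qquad\Sigma_B=KK^{\rm T}+U,\qquad\Sigma_{AB}=FK^{\rm T}.$$

Assume that the observed joint covariance is positive definite and that $\Sigma_{AB}$ has full rank. The covariance of $\boldsymbol a$ given $\boldsymbol b$ is $S=\Sigma_A-\Sigma_{AB}\Sigma_B^{-1}\Sigma_{BA}$. The paradox reads

$$(\Sigma_A)_{12}<0<\rho\equiv\frac{S_{12}}{\sqrt{S_{11}S_{22}}},\tag{16}$$

and the association given the cause is $V_{12}$. Ref. [5] shows that $V_{12}>0$ for $d=m=1$, and that both signs occur for $d=2$.

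Let the entries of $F$ and $K$ be independent standard normal variables. Independently, let $V$ and $U$ be standard Wishart matrices with $\nu\ge3$ and $\mu\ge m+1$ degrees of freedom. For $\nu=3$ and $\mu=m+1$, the prior density is constant on the compatible causes; this is the uniform case.

Appendix D shows that, given the data, $V$ has the density

$$\propto(\det V)^{(\nu-3)/2}\,\det(S-V)^{n}\,\det(\Sigma_A-V)^{-\mu/2}\quad\text{on }0\prec V\prec S,\qquad n=\frac{d+\mu-m-3}2.\tag{17}$$

### B. The fine-grained option is more probable in every dimension

The form of (17) is preserved by linear changes of $\boldsymbol a$, so we take $S_{11}=S_{22}=1$. Write $\rho=\cos2\varphi$ and

$$V=PZP^{\rm T},\qquad P=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \cos\varphi&-\sin\varphi\end{pmatrix},\qquad Z=\begin{pmatrix}z+t&u\\u&z-t\end{pmatrix}.$$

Then $S=PP^{\rm T}$ and $V_{12}=\rho z+t$, with $z>0$. Let $(z_0,t_0,u_0)$ be the corresponding coordinates of $\Sigma_A$. The paradox gives $\rho z_0+t_0<0$, so $t_0<0$.

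Given $z$ and $u$, the variable $t$ ranges over a symmetric interval. Its density is proportional to $\omega(t)h(t)$, where

$$\omega=(z^2-u^2-t^2)^{(\nu-3)/2},\qquad h=D_1^nD_2^{-\mu/2},$$

$$D_1=(1-z)^2-u^2-t^2,\qquad D_2=(z_0-z)^2-(u_0-u)^2-(t-t_0)^2.$$

We extend $h$ by zero where $D_1\le0$. Since $t_0<0$, we have $h(t)>h(-t)$ for $t>0$ in the support. It follows that $\Pr[t\le0]<1/2$ and $\mathbb E\,t>0$.

Next, $\Sigma_A\succeq S$ implies $D_2\ge D_1$. If $d\ge m+3$, then $2n\ge\mu$, and for $t<0$,

$$(\ln h)'=\frac{2n|t|}{D_1}+\frac{\mu(t-t_0)}{D_2}\ge|t|\Big(\frac{2n}{D_1}-\frac\mu{D_2}\Big)\ge0.$$

Using first the reflection and then this monotonicity,

$$\Pr[t\le-\rho z\mid z,u]\le\frac{\int_{t\le-\rho z}\omega h}{2\int_{t<0}\omega h}\le\frac{\int_{t\le-\rho z}\omega}{2\int_{t<0}\omega}.$$

The last ratio is largest at $u=0$. We have proved the following.

**Theorem 4:** Under (16), for every $d\ge2$ and $m\ge1$, we have $\mathbb E\,V_{12}>0$ and $\Pr[V_{12}\le0]<1/2$. If $d\ge m+3$, then

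$$\Pr[V_{12}\le0]\le\frac{\int_\rho^1(1-y^2)^{(\nu-3)/2}\,dy}{\int_{-1}^1(1-y^2)^{(\nu-3)/2}\,dy}.$$

This bound equals $(1-\rho)/2$ in the uniform case, and it decays exponentially in $\nu$.

## VI. Conclusion

The common cause principle favours the fine-grained option well beyond minimal causes. Every paradoxical $2\times2\times2$ table admits causes that support the aggregated option. Yet such causes are exponentially rare when the number of states is large, and the average cause supports the fine-grained option at every size. For Gaussian variables, the preference holds for any number of lurking variables.

The discrete statements concern averages over the states of the cause, and all the statements depend on a measure on causes. Three questions remain open:

1. Our theorems do not cover the sparse Dirichlet density preferred in [5], whose parameters sum to one.
2. We have not compared the volume of the causes having all $\theta_c>0$ with the volume of those having all $\theta_c<0$.
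3. Theorem 4 averages over the relation between $\boldsymbol b$ and the cause. It would be useful to know when averaging over the channel can replace the two conditions of Theorem 3.

## Appendix

### A. Central sections of the simplex: proof of Lemma 3

The Fourier representation of simplex sections was used by Webb [23], and with Dirichlet weights in [24]. Moving to a contour on which the integrand is positive is an idea of Tang [25]. We add a conformal comparison with the two-state case.

Let $Y_c$ be independent gamma variables with shapes $\gamma\alpha_c$. Let $g_\pm$ be the densities of $\sum_{\pm u_c>0}|u_c|Y_c$, and put

$$f(\gamma)=\int g_+g_-=\mathbb E\,\delta\Big(\sum_cu_cY_c\Big).$$

Writing $Y=\varrho z$ with $\sum_cz_c=1$ and integrating over $\varrho$ gives (10).

Put $\ell=\gamma\alpha_*>1/2$. The Fourier transforms of $g_\pm$ are $O(|y|^{-\ell})$, so Parseval's identity applies:

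$$f(\gamma)=\frac1\pi\,{\rm Im}\int_0^{i\infty}e^{-\ell\Phi(v)}\,dv,\qquad\Phi(v)=\sum_c\frac{\alpha_c}{\alpha_*}\ln(1-u_cv).\tag{18}$$

We use principal logarithms on the upper half-plane $\mathbb H$. There ${\rm Im}\,\Phi'<0$. Integrating $\Phi'$ along segments shows that $\Phi$ is injective on $\mathbb H\cup\{0\}$.

We claim that $\Phi(\mathbb H)$ contains the slit strip

$$\Omega=\{\,|{\rm Im}\,w|<\pi\,\}\setminus(-\infty,0].$$

No limit of $\Phi$ at the boundary of $\mathbb H$ belongs to $\Omega$:

- On the real interval $(1/\min u,\,1/\max u)$, we have $\Phi\le0$, because $\ln(1-x)\le-x$ and $\sum_c\alpha_cu_c=0$.
- At the points $1/u_c$, we have ${\rm Re}\,\Phi\to-\infty$.
- At all other real points, $|{\rm Im}\,\Phi|\ge\pi$, by the assumption on the extreme weights.
- At infinity, ${\rm Re}\,\Phi\ge2\ln|v|-O(1)$.

Hence $\Phi(\mathbb H)\cap\Omega$ is both open and closed in the connected set $\Omega$. It contains $\Phi(iy)$ for small $y>0$, since the leading term of $\Phi(iy)$ is a positive multiple of $y^2$. This proves the claim.

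The map $v\mapsto\ln(1-v^2)$ sends $\mathbb H$ into $\Omega$. Therefore

$$\psi(v)=\Phi^{-1}\big(\ln(1-v^2)\big)$$

is a holomorphic map of $\mathbb H$ into itself. Put $h(y)={\rm Im}\,\psi(iy)$. This function increases, because ${\rm Im}(1/\Phi')>0$. Nevanlinna's representation of holomorphic self-maps of $\mathbb H$ [26] gives

$$\frac{h(y)}y=c_0+\int\frac{d\varpi(x)}{x^2+y^2}$$

with $c_0\ge0$ and a nonnegative measure $\varpi$. Thus $h(y)/y$ is nonincreasing.

The curve $\psi(iy)$ runs from $0$ to infinity, and $|\psi(iy)|=O(y)$ for large $y$. The integrand in (18) is $O(|v|^{-2\ell})$ at infinity, so the contour can be moved to this curve. Integrating by parts,

$$f(\gamma)=\frac1\pi\int_0^\infty\frac{dh(y)}{(1+y^2)^\ell}=\frac{2\ell}\pi\int_0^\infty\frac{h(y)}y\,\frac{y^2\,dy}{(1+y^2)^{\ell+1}}.$$

The first form shows that $f$ is positive and decreasing.

By the second form, $f(1-t)/f(1)$ equals $1-t$ times the mean of the increasing function $(1+y^2)^{t\alpha_*}$, under the density proportional to $[h(y)/y]\,y^2(1+y^2)^{-\alpha_*-1}$. Removing the nonincreasing factor $h(y)/y$ can only raise this mean. The ratio is therefore at most its value for $h(y)=y$, which is

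$$\frac{\int_0^\infty(1+y^2)^{-(1-t)\alpha_*}\,dy}{\int_0^\infty(1+y^2)^{-\alpha_*}\,dy}=R.\qquad∎$$

### B. Ordering of the centroids: proof of Lemma 4

If $w_c=w_{c'}$, the ratio is the constant $\alpha_c/\alpha_{c'}$. Assume $w_c>w_{c'}$. Let $\boldsymbol v_l=(1,w_l)$, and for $\boldsymbol y\in\mathbb R^2$ define

$$N[h](\boldsymbol y)=\int_{q\ge0}h(q)\prod_lq_l^{\alpha_l-1}\;\delta\Big(\boldsymbol y-\sum_lq_l\boldsymbol v_l\Big)\,dq.$$

Then $m_c/m_{c'}=N[q_c]/N[q_{c'}]$ at $\boldsymbol y=(1,\beta)$. Put $Q=N[q_cq_{c'}]$.

Prékopa's theorem states that marginals of log-concave functions are log-concave [27]. Since all $\alpha_l\ge1$, the functions $Q$, $N[q_c]$ and $N[q_{c'}]$ are log-concave. They are positive, hence continuous, inside the cone spanned by the $\boldsymbol v_l$.

The identity $q^\alpha=\alpha\int_0^q(q-\tau)^{\alpha-1}d\tau$ gives

$$Q(\boldsymbol y)=\alpha_{c'}\int_0^\infty N[q_c](\boldsymbol y-\tau\boldsymbol v_{c'})\,d\tau,$$

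and likewise with $c$ and $c'$ exchanged. So $Q$ is continuously differentiable inside the cone, with

$$\boldsymbol v_{c'}\cdot\nabla Q=\alpha_{c'}N[q_c],\qquad\boldsymbol v_c\cdot\nabla Q=\alpha_cN[q_{c'}].$$

The function $Q$ is homogeneous of degree $s$. Thus $Q^{1/s}$ is positive, homogeneous of degree one, and has convex superlevel sets, which makes it concave. Let $\chi(\beta)=Q(1,\beta)^{1/s}$, and let $T_\beta(w)=\chi(\beta)+(w-\beta)\chi'(\beta)$ be its tangent line. At $(1,\beta)$ we have $(1,w)\cdot\nabla Q=s\chi^{s-1}T_\beta(w)$. Hence

$$\frac{m_c(\beta)}{m_{c'}(\beta)}=\frac{\alpha_c}{\alpha_{c'}}\,\frac{T_\beta(w_{c'})}{T_\beta(w_c)},$$

where both tangent values are positive.

For $\beta<\tilde\beta$, the two tangents coincide or meet above a point of $[\beta,\tilde\beta]$. In either case they share a point of height $y_0>0$, and

$$T_{\tilde\beta}(w_{c'})T_\beta(w_c)-T_\beta(w_{c'})T_{\tilde\beta}(w_c)=y_0\,(w_c-w_{c'})\,[\chi'(\beta)-\chi'(\tilde\beta)]\ge0.\qquad∎$$

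### C. Concentration for several strata

Constants in this subsection depend only on $m$ and $\varepsilon$. Fix a row $j$, let $q^*$ be its analytic centre, and put $Z_c=q_c/q_c^*$. By the Lagrange condition, $1/q_c^*$ is a linear combination of the $p(b|c)$. Hence $\sum_cZ_c$ is constant on the polytope, and equals $k$. The constraints read $\sum_c\omega_{bc}Z_c=1$, with $\omega_{bc}\ge0$ and $\sum_c\omega_{bc}=1$.

Choose one pure state $c_b$ for each $b$, and eliminate its coordinate. The other $n=k-m$ coordinates are uniform on

$$D=\{Z\ge0:\ \ell_b(Z)\le1\text{ for all }b\},$$

where $\ell_b$ is the part of the $b$-th constraint containing these coordinates. Also $1-\ell_b(Z)\le Z_{c_b}\le k$.

Let $P_0$ be the law of $n$ independent standard exponential variables. Under $P_0$, each $\ell_b$ has mean at most $1$. A log-concave variable is at most its mean with probability at least $1/e$ [28], and decreasing events are positively correlated under a product measure [29]. Thus $P_0(D)\ge e^{-m}$.

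By Chebyshev's inequality, at least half of this probability lies where $\sum Z\ge n-O(\sqrt n)$. Since $P_0$ has density $e^{-\sum Z}$, we get ${\rm vol}\,D\ge e^{k-O(\sqrt k)}$. On the other hand, ${\rm vol}\,E\le e^kP_0(E)$ for $E\subset D$. Consequently,

$$\Pr(E)\le e^{O(\sqrt k)}P_0(E).$$

By Cramér's theorem [21], the mean of the $n$ values $\ln Z_c$ is then within $\varepsilon/16$ of $\int_0^\infty e^{-x}\ln x\,dx$, except with exponentially small probability.

On $(1-h)D$, all eliminated coordinates are at least $h$. Hence $\Pr[\min_bZ_{c_b}<h]\le nh$. Taking $h=e^{-\varepsilon k/(16m)}$ shows that, for large $k$, they contribute at most $\varepsilon/16$ in absolute value to $k^{-1}\sum_c\ln Z_c$, again except with exponentially small probability.

So in each row, $k^{-1}\sum_c\ln Z_c$ differs by less than $\varepsilon/4$ from the same constant. Since $\sum_j\sigma_j=0$, this gives $|\Theta-\Theta^*|<\varepsilon$. Small $k$ is covered by enlarging $K_1$. ∎

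### D. Derivation of (17)

The matrix $G=FF^{\rm T}$ is Wishart with $d$ degrees of freedom. Given $F$, the $m\times2$ matrix $Y=KF^{\rm T}G^{-1/2}$ has independent standard normal entries. The matrix

$$W=K(I-F^{\rm T}G^{-1}F)K^{\rm T}+U$$

is independent of $Y$, and is Wishart with $d-2+\mu$ degrees of freedom. These conditional laws do not depend on $F$. The data are

$$\Sigma_A=G+V,\qquad\Sigma_{BA}=YG^{1/2},\qquad\Sigma_B=YY^{\rm T}+W.$$

Passing from $(V,G,Y,W)$ to $(V,\Sigma_A,\Sigma_{BA},\Sigma_B)$ contributes the Jacobian $(\det G)^{-m/2}$. The joint density is therefore proportional to

$$(\det V)^{(\nu-3)/2}(\det G)^{(d-3-m)/2}(\det W)^n\,e^{-({\rm tr}\Sigma_A+{\rm tr}\Sigma_B)/2}.$$

Now $W=\Sigma_B-\Sigma_{BA}G^{-1}\Sigma_{AB}$. Comparing the two Schur complements gives

$$\det W=\frac{\det\Sigma_B\,\det(S-V)}{\det G},$$

and shows that $G,W\succ0$ is equivalent to $V\prec S$. Substitution yields (17).

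For $m\ge2$ the density is bounded, since $\Sigma_A-S\succ0$. For $m=1$, put $N=S-V$ and rotate so that $\Sigma_A-S={\rm diag}(\tau,0)$ with $\tau>0$. Then $\det(\Sigma_A-V)\ge\tau N_{22}$. Integration over $N_{12}$ leaves at most a constant times $N_{22}^{(d-3)/2}$, which is integrable for $d\ge2$. ∎
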